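# A Short Proof of the Sample Complexity of Exploring $k$ out of Top $\rho$ Fraction of Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ren, Liu and Shroff showed that, when the quantile threshold is known, finding $k$ arms in the top $\rho$ fraction of an infinite bandit with tolerance $\epsilon$ and error probability $\delta$ takes $\Theta\big(\frac{k}{\epsilon^2}(\frac1\rho+\log\frac k\delta)\big)$ samples in expectation. This paper gives a short proof of both directions and of their finite-armed counterparts. Each lower bound follows from two applications of one elementary likelihood-ratio inequality, with no reduction between problems. The upper bounds test one arm at a time and need no best-arm subroutine. The only outside result used is Hoeffding's inequality. For finding $k$ of the top $m$ among $n$ arms, the argument also strengthens the original lower bound, making it tight for all $k\le m\le n/2$.

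## 1 INTRODUCTION

**Background.** In quantile exploration, a learner samples arms adaptively in order to find several that are good enough, rather than the best ones. The central result of Ren, Liu and Shroff [1] determines the cost of this task when the threshold for "good enough" is known. It consists of a lower bound for infinite sets (their Theorem 2, deduced from the finite-armed Theorem 1) and a matching upper bound (their Theorem 5, extended to finite sets in Theorem 11).

We reprove all four bounds over their full parameter ranges. The upper bounds are attained by a different algorithm with the same inputs and guarantees. The confidence-bound variant and the unknown-threshold extensions in [1] are not treated here.

**Model and Notations:** Each arm $a$ of a set $\mathcal S$ produces i.i.d. rewards in $[0,1]$ with mean $\mu_a$, independently of the other arms. An algorithm may be adaptive and randomized. We write $N_a$ for the number of samples it takes from $a$, $T=\sum_a N_a$ for the total, and $Ans$ for the set it returns. If it never returns, $Ans=\emptyset$. Logarithms are natural unless a base is shown.

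When $|\mathcal S|=n$, let $\lambda_{[m]}$ be the $m$-th largest mean. When $\mathcal S$ is infinite, every draw gives a new arm, whose mean is drawn independently from a distribution with CDF $\mathcal F$. Put $\lambda_\rho=\sup\{x:\mathcal F(x)\le1-\rho\}$. Since $\mathcal F(x)\le 1-\rho$ for all $x<\lambda_\rho$, a new arm has mean at least $\lambda_\rho$ with probability at least $\rho$.

We keep the problem names of [1].

**Problem 1 (Q-FK).** The set is finite and $\lambda_{[m]}$ is given. With probability at least $1-\delta$, return $k$ distinct arms whose means are all at least $\lambda_{[m]}-\epsilon$.

**Problem 2 (Q-IK).** The set is infinite and $\lambda_\rho$ is given. With probability at least $1-\delta$, return $k$ distinct arms whose means are all at least $\lambda_\rho-\epsilon$.

## 2 RELATED WORKS

**Table 1: Comparison of the Proofs.**

| RESULT | REN ET AL. [1] | THIS PAPER |
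|---|---|---|
| Q-FK lower bound | Theorem 13 of [3], duplication of arms, a direct-sum claim, and a coupon-collector reduction | Lemma 1 applied twice |
| Q-IK lower bound | The above, and a reduction from finite to infinite sets | Lemma 1 applied twice |
| Q-IK upper bound | Median Elimination [4] on batches of arms, followed by verification | Threshold tests on one arm, analyzed by inequality (5) |

Goschin et al. [2] proved the Q-IK lower bound for $k=1$. Ren et al. [1] extended it to all $k$ and gave a matching algorithm. Their proof imports a substantial theorem in each direction: the lower bound of Mannor and Tsitsiklis [3], and the analysis of Median Elimination by Even-Dar et al. [4]. Neither is needed below.

Our Lemma 1 is the standard bandit change of measure (see Kaufmann et al. [5]), written in the variational form of relative entropy. Lower bounds under random relabeling were developed by Chen et al. [6] and Simchowitz et al. [7], who obtained additional logarithmic factors for identifying the entire top set, the case $k=m$. We borrow two devices from this line of work: swapping two arms, and changing one arm so that it becomes exchangeable with others. Katz-Samuels and Jamieson [8] proved instance-dependent lower bounds for $k\le m$ that capture the $kn/m$ scaling.

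What makes the present argument short is the choice of events. We count only outputs containing *exactly one* bad arm. These events are disjoint across arms, so their probabilities sum to at most $\delta$ rather than $k\delta$. This gives $\log(k/\delta)$ without a direct-sum argument.

Testing one arm at a time was studied for two known coin biases by Chandrasekaran and Karp [9] and Malloy et al. [10]. Grossman and Moshkovitz [11] pointed out that arms of intermediate mean obstruct this approach. They used growing sample sizes with decreasing thresholds to obtain $\tilde O(\epsilon^{-2}\log\frac1\delta)$ samples for constant $\rho$. Gong and Sellke [12] use a related scheme with a fixed budget. Our algorithm follows the design of [11]. We add a choice of parameters for which a two-case inequality gives the optimal expected cost for every $\rho$.

## 3 LOWER BOUND ANALYSIS

Throughout this section, $\epsilon\in(0,\frac14]$ and $\delta\in(0,\frac1{10}]$. This contains the range $\epsilon<\frac14$, $\delta<e^{-8}/40$ of [1]. Put $K=\log\frac k\delta$, so that $K>2.2$.

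Call an arm *heavy* if it is Bernoulli$(\frac12+\epsilon)$ and *light* if it is Bernoulli$(\frac12-\epsilon)$. Both hard instances have threshold $\frac12+\epsilon$, so a correct answer consists of $k$ heavy arms. The relative entropy between the two laws, in either direction, is
$$d=2\epsilon\log\frac{1+2\epsilon}{1-2\epsilon}\le\frac{8\epsilon^2}{1-2\epsilon}\le16\epsilon^2 .$$
We write $\mathbb P_H$ and $\mathbb E_H$ when $H$ is the set of heavy arms and all other arms are light.

**Lemma 1 (Change of measure).** *Suppose that $H\triangle H'$ is finite and $\mathbb E_HT<\infty$. For every bounded function $g$ of $Ans$,*
$$d\sum_{i\in H\triangle H'}\mathbb E_HN_i\ \ge\ \mathbb E_H[g]-\mathbb E_{H'}[e^g-1].$$

*Proof.* Let $\Lambda$ be the log-likelihood ratio of $H$ against $H'$ for all the rewards observed. A sample from an arm in $H\triangle H'$ adds to $\Lambda$ a bounded term with conditional mean $d$ under $\mathbb P_H$, and other samples add zero. Hence the left side equals $\mathbb E_H\Lambda$. Conditioning on the algorithm's random seed and summing over finite reward sequences gives
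$$\mathbb E_H[e^{g-\Lambda}]=\mathbb E_{H'}[e^g\mathbf 1_{T<\infty}]\le\mathbb E_{H'}[e^g].$$
Now take $\mathbb E_H$ of the inequality $g-\Lambda\le e^{g-\Lambda}-1$. $\square$

The lemma does not require the algorithm to be correct, or even to stop, under $H'$.

We begin with the finite case. As in the proof in [1], the hard set is known to the algorithm and is presented in random order.

**Theorem 2 (Lower bound for Q-FK).** *Let $1\le k\le m\le n/2$, and arrange $m$ heavy and $n-m$ light arms in uniformly random order. Any algorithm that returns $k$ distinct heavy arms with probability at least $1-\delta$ satisfies*
$$\mathbb ET\ \ge\ \frac1{168\epsilon^2}\Big(n\log\frac{m+1}{m+1-k}+k\log\frac k\delta\Big)\ \ge\ \frac{k}{336\epsilon^2}\Big(\frac nm+\log\frac k\delta\Big).$$

*Proof.* Assume $\mathbb ET<\infty$. Let the algorithm start by relabeling the arms uniformly at random. It then treats labels symmetrically on every instance, and its cost and error probability for each $m$-set $H$ equal the original averages.

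Fix an $m$-set $H$ and arms $i\in H$, $j\notin H$. Put $x=\mathbb E_HN_i$ and $y=\mathbb E_HN_j$. By symmetry,
$$\mathbb ET=mx+(n-m)y\ \ge\ \max\{m(x+y),\ ny/2\}. \tag{1}$$
The events "$a$ is the only light arm returned", for the $n-m$ light arms $a$, are disjoint and equally likely, and each is an error. So, on any instance with $m$ heavy arms and for any light arm $a$,
$$\mathbb P\{a\text{ is the only light arm returned}\}\le\frac{\delta}{n-m}\le\frac\delta m. \tag{2}$$
Let $G=H\cup\{j\}$, and let $\mathcal A$ be the event that $Ans$ is a $k$-subset of $H$.

*Swap $i$ and $j$.* Take $H'=G\setminus\{i\}$ and $\mathcal E=\mathcal A\cap\{i\in Ans\}$. By symmetry, $\mathbb P_H(\mathcal E)\ge(1-\delta)k/m$. Under $H'$, the event $\mathcal E$ makes $i$ the only light arm returned, so $\mathbb P_{H'}(\mathcal E)\le\delta/m$ by (2). Lemma 1 with $g=K\mathbf 1_{\mathcal E}$ gives
$$d(x+y)\ \ge\ (1-\delta)\frac kmK-\frac k\delta\cdot\frac\delta m\ \ge\ \frac{2kK}{5m}. \tag{3}$$

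*Make $j$ heavy.* Take $H'=G$. Put $\theta=\frac k{m+1}$ and $L=\log\frac1{1-\theta}$, and note that $L\ge\theta\ge\frac{k}{2m}$. Let $\mathcal B$ be the event that $Ans$ is a $k$-subset of $G$ containing $j$. Under $\mathbb P_G$ the $m+1$ arms of $G$ are exchangeable. Thus, with $c=\mathbb P_G(\mathcal A\cup\mathcal B)$, we have $\mathbb P_G(\mathcal B)=\theta c$ and $\mathbb P_G(\mathcal A)=(1-\theta)c$. For $g=\frac L2\mathbf 1_{\mathcal A}-(\log2)\mathbf 1_{\mathcal B}$, it follows that
$$\mathbb E_G[e^g-1]=c\Big(\sqrt{1-\theta}-1+\frac\theta2\Big)\le0 .$$
By (2), $\mathbb P_H(\mathcal B)\le\delta/m\le2\delta L$. Lemma 1 now gives
$$dy\ \ge\ (1-\delta)\frac L2-2\delta L\ \ge\ \frac L4. \tag{4}$$

Combining (1), (3) and (4), we get $nL+kK\le(8+\frac52)\,d\,\mathbb ET\le168\epsilon^2\,\mathbb ET$. The second inequality of the theorem follows from $L\ge\frac k{2m}$. $\square$

The infinite case does not rely on Theorem 2. It is easier, because the types of the arms are independent.

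**Theorem 3 (Lower bound for Q-IK).** *Let $k\ge1$ and $\rho\in(0,\frac12]$. Let each arm be heavy with probability $\rho$ and light otherwise, independently, so that $\lambda_\rho=\frac12+\epsilon$. Any algorithm that returns $k$ distinct heavy arms with probability at least $1-\delta$ satisfies*
$$\mathbb ET\ \ge\ \frac k{80\epsilon^2}\Big(\frac1\rho+\log\frac k\delta\Big).$$

*Proof.* Assume $\mathbb ET<\infty$. Generate the arms $1,2,\dots$ in advance and hand them out in this order. Let $\mathcal E_i$ be the event that $Ans$ consists of arm $i$ and $k-1$ other arms, the latter all heavy. Put
$$a_i=\mathbb P(\mathcal E_i\mid i\text{ heavy}),\qquad b_i=\mathbb P(\mathcal E_i\mid i\text{ light}).$$
A correct output lies in exactly $k$ of the events $\mathcal E_i\cap\{i\text{ heavy}\}$. The events $\mathcal E_i\cap\{i\text{ light}\}$ are disjoint errors. Therefore
$$\rho\sum_ia_i\ge(1-\delta)k,\qquad(1-\rho)\sum_ib_i\le\delta .$$

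Once the types of all arms other than $i$ are fixed, $\mathcal E_i$ depends only on $Ans$. Apply Lemma 1 with $g=K\mathbf 1_{\mathcal E_i}$ to change $i$ from heavy to light, and with $g=-(\log2)\mathbf 1_{\mathcal E_i}$ to change it from light to heavy. Averaging over the other types, which are independent of the type of $i$, gives
$$d\,\mathbb E[N_i\mid i\text{ heavy}]\ge Ka_i-\frac k\delta b_i,\qquad d\,\mathbb E[N_i\mid i\text{ light}]\ge\frac{a_i}2-b_i .$$
Weight these by $\rho$ and $1-\rho$ and sum over $i$. Since $\rho\le\frac12\le1-\rho$,
$$d\,\mathbb ET\ \ge\ (1-\delta)k\Big(K+\frac1{4\rho}\Big)-k-\delta\ \ge\ \frac k5\Big(K+\frac1\rho\Big),$$
where the last step uses $k+\delta\le1.1k\le kK/2$. Finally, $d\le16\epsilon^2$. $\square$

## 4 AN ALGORITHM FOR THE Q-IK PROBLEM

From here on, $\epsilon,\rho\in(0,1]$ and $\delta\in(0,\frac12]$. We use Hoeffding's inequality [13]: if $\hat\mu$ is the average of $N$ independent $[0,1]$-valued variables with mean $\mu$, then for $z>0$ each of the events $\hat\mu\ge\mu+z$ and $\hat\mu\le\mu-z$ has probability at most $e^{-2Nz^2}$.

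The algorithm puts an arm through a sequence of tests and discards it at its first failure. The tests get longer while their thresholds get lower. As a result, an arm is either unlikely to reach a long test, or likely to be accepted once it gets there.

> **Algorithm 1** FindOne$(\mathcal S,\rho,\epsilon,\delta,\lambda)$
>
> **Initialize:** $s=\lceil8/\epsilon^2\rceil$; $\ \ell=\log\frac2{\rho\delta}$; $\ R=\lceil\log_8\ell\rceil$; $\ u_r=\lambda-\frac\epsilon2+\epsilon2^{-r}$ for $r\ge1$.
>
> 1. Start a round by drawing an arm $a$ from $\mathcal S$.
> 2. For $r=1,\dots,R$, perform test $r$: take $8^rs$ fresh samples of $a$. If their average is below $(u_r+u_{r+1})/2$, discard $a$ and go to Line 1.
> 3. Accept $a$ and return it.

Note that $u_1=\lambda$, that $u_r$ decreases to $\lambda-\frac\epsilon2$, and that $1<\ell\le8^R\le8\ell$.

**Theorem 4 (Theoretical performance for Q-IK).** *Suppose each draw has mean at least $\lambda$ with probability at least $\rho$, as holds for every $\lambda\le\lambda_\rho$. Then $k$ calls of FindOne$(\mathcal S,\rho,\epsilon,\delta/k,\lambda)$ return $k$ distinct arms, whose means are all at least $\lambda-\epsilon$ with probability at least $1-\delta$. Moreover,*
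$$\mathbb ET\le\frac{675k}{\epsilon^2}\Big(\frac1\rho+\log\frac k\delta\Big).$$

*Proof.* Different calls use different arms, so by a union bound it suffices to treat $k=1$.

The threshold of test $r$ is at distance $\epsilon2^{-r-2}$ from both $u_r$ and $u_{r+1}$. By Hoeffding's inequality, an arm with mean at least $u_r$ fails this test with probability at most $e^{-2^r}$. Likewise, an arm with mean at most $u_{r+1}$ passes it with probability at most $e^{-2^r}$.

Consider one round, conditionally on the past. Given the arm $a$ drawn, let $q_r(a)$ be the probability that it reaches test $r$, and let $\alpha(a)$ be the probability that it is accepted. Put $\eta_1=1$ and $\eta_r=e^{-2^{r-1}}$ for $r\ge2$. We claim that
$$q_r(a)\le\eta_r+2\alpha(a). \tag{5}$$

- If $\mu_a<u_r$, then $q_r(a)\le\eta_r$. This is trivial for $r=1$, and for $r\ge2$ the arm has to pass test $r-1$.
- If $\mu_a\ge u_r$, then after reaching test $r$ the arm is discarded with probability at most $\sum_{t\ge r}e^{-2^t}<\frac12$. Hence $q_r(a)\le2\alpha(a)$.

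This proves (5). Let $\alpha=\mathbb E\,\alpha(a)$ be the probability that the round accepts. The second case with $r=1$ shows that $\alpha\ge\rho/2$. In particular, the algorithm stops almost surely.

*Sample complexity.* We have $\sum_{r\ge1}8^r\eta_r<28$ and $2\sum_{r\le R}8^r\le\frac{16}7\,8^R\le19\ell$. By (5), the expected cost of the round is
$$\sum_{r=1}^R8^rs\,\mathbb E\,q_r(a)\ \le\ s(28+19\ell\alpha)\ \le\ C\alpha,\qquad\text{where }C=s\Big(\frac{56}\rho+19\ell\Big).$$

*Correctness.* An arm with mean below $\lambda-\epsilon$ lies more than $\epsilon/2$ below the threshold of test $R$. The probability that the round accepts such an arm is therefore at most
$$\exp(-8^Rs\epsilon^2/2)\ \le\ e^{-\ell}\ =\ \rho\delta/2\ \le\ \delta\alpha .$$

Exactly one round accepts, so the sum of $\alpha$ over the rounds played has expectation $1$. Summing the last two bounds over these rounds shows that $\mathbb ET\le C$ and that the error probability is at most $\delta$. The stated constant follows from $s\le9/\epsilon^2$ and $\ell\le\frac1\rho+\log\frac1\delta$. $\square$

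**Remark:** Theorems 3 and 4 together give the main result of [1]: the sample complexity of Q-IK is $\Theta\big(\frac k{\epsilon^2}(\frac1\rho+\log\frac k\delta)\big)$.

## 5 A FINITE-ARMED ALGORITHM

The passage to finite sets is the one used in [1]. For $t=1,\dots,k$, call FindOne with error probability $\delta/k$ and fraction $\rho_t=(m+1-t)/n$. In call $t$, draw uniformly with replacement from the arms not returned by earlier calls.

**Theorem 5 (Theoretical performance for Q-FK).** *Let $k\le m\le n$ and $\lambda\le\lambda_{[m]}$. This procedure returns $k$ distinct arms, whose means are all at least $\lambda-\epsilon$ with probability at least $1-\delta$. Moreover,*
$$\mathbb ET\le\frac{675}{\epsilon^2}\Big(2n\log\frac{m+1}{m+1-k}+k\log\frac k\delta\Big).$$

*Proof.* Whatever the earlier calls returned, at least $m+1-t$ arms with mean at least $\lambda$ remain before call $t$. So the single-call case of Theorem 4 applies with $\rho_t$ and $\delta/k$. A union bound gives correctness. For the cost, use $\frac1v\le2\log\frac{v+1}v$ for $v\ge1$:
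$$\sum_{t=1}^k\frac1{\rho_t}=n\sum_{v=m+1-k}^m\frac1v\le2n\log\frac{m+1}{m+1-k}.\qquad\square$$

**Remark:** By Theorems 2 and 5, the sample complexity of Q-FK is
$$\Theta\Big(\frac1{\epsilon^2}\Big(n\log\frac{m+1}{m+1-k}+k\log\frac k\delta\Big)\Big)$$
for all $k\le m\le n/2$, $\epsilon\le\frac14$ and $\delta\le\frac1{10}$. In [1], the upper and lower bounds were shown to match when $k\le cm$ for a constant $c<1$.

## 6 CONCLUSION

The known-threshold bounds of [1] rest on two facts. For the lower bounds, the events that a given arm is the only mistake share a total probability of at most $\delta$. For the upper bounds, decreasing thresholds let the cost of long tests be charged to the probability of acceptance. These facts replace the chain of reductions and both imported theorems of the original proof, and the same change of measure closes the remaining gap for finite sets.
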